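\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\def\Ex{\operatorname{\mathbb{E}}}
\def\Pr{\operatorname{\mathbb{P}}}
\def\R{\mathbb{R}}
\def\BB{\mathcal{B}}
\def\DD{\mathcal{D}}
\def\EE{\mathcal{E}}
\def\GG{\mathcal{G}}
\def\XX{\mathcal{X}}
\def\eps{\varepsilon}

\begin{document}

\title{Confidence Bands for S-Shaped Quantile Curves:\\ What Does the Hull Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract.}
D\"umbgen and L\"uthi (2022) refine their confidence band for an isotonic quantile curve by taking the hull of all S-shaped functions inside it. We determine the asymptotic effect of this step. The width keeps its order $(\log(n)/n)^{1/3}$ but shrinks by an explicit factor. With exact critical values, the factor is $(1-6^{-1/2})^{2/3}\approx 0.705$ at every point of nonzero curvature. We then show that the same sign tests, applied to sheared data, yield an honest band whose local width is optimal up to a logarithmic factor at every S-shaped curve. The inflection point is neither known nor estimated.

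\section{Introduction}

Consider independent responses $Y_1,\ldots,Y_n$ at fixed points $X_1<\cdots<X_n$ of a real interval $\XX$, where $Y_i$ has the unknown distribution function $F(\cdot\,|\,X_i)$. Fix $\gamma\in(0,1)$, and write $Q(x)$ for a $\gamma$-quantile of $F(\cdot\,|\,x)$. We suppose that $Q$ is \emph{S-shaped}: it is isotonic, and for some unknown inflection point $\mu\in[-\infty,\infty]$ it is convex on $\XX\cap(-\infty,\mu]$ and concave on $\XX\cap[\mu,\infty)$. A jump at $\mu$ is allowed.

Building on \citet{DJ}, \citet{DL} construct a $(1-\alpha)$-confidence band $(L,U)$ for $Q$ which uses isotonicity only. They then pass to its S-shaped hull,
\begin{align*}
 \tilde L(x)\ &:=\ \inf\{g(x)\colon g\text{ S-shaped},\ L\le g\le U\},\\
 \tilde U(x)\ &:=\ \sup\{g(x)\colon g\text{ S-shaped},\ L\le g\le U\}.
\end{align*}
In their example this changes little for $n=500$ and helps considerably for $n=2500$. We ask how much the hull gains as $n\to\infty$, and how much could be gained from the same tests.

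Section~\ref{sec:Construction} recalls the band $(L,U)$ and introduces a second refinement, the sheared band $(\hat L,\hat U)$. It uses the same critical values, has guaranteed coverage, and can be computed in $O(n^2\log^3n)$ steps if the intervals tested have dyadic lengths. Section~\ref{sec:Hull} answers the first question. Let $\rho_n:=\log(n)/n$. Suppose that the individual tests have level $n^{-a+o(1)}$, that the interval lengths are finely spaced, and that $Q$ has positive slope at $x_o$ and leaves its tangent like $|x-x_o|^\beta$. Then $(L,U)$ and its hull both have width of order $\rho_n^{1/3}$ at $x_o$, and the ratio of the widths tends to
\begin{equation}\label{eq:factor}
 \Bigl(1-\sqrt{\frac{\beta-1}{3\beta a}}\,\Bigr)^{2/3}.
\end{equation}
Section~\ref{sec:Sheared} answers the second question. The sheared band has width $O_p(\rho_n^{2/5})$ where $Q$ is twice differentiable, $O_p(\rho_n^{3/7})$ at a smooth inflection point, and $O_p(\rho_n^{1/2})$ where $Q$ is affine. These rates follow from one finite-sample bound which needs no smoothness, and which no honest procedure can beat by more than a factor of order $\sqrt{\log n}$. Section~\ref{sec:Examples} evaluates the constants.

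Refining a given band by a shape constraint is an established device, see \citet{DKW} for distribution functions and \citet{Chen} for general operators which preserve coverage and do not increase width. We know of no earlier result giving the first-order gain for a regression band. For isotonic or convex curves, optimal bands are due to \citet{D03}, and confidence intervals which are optimal at each individual curve are due to \citet{CLX}, whose notion of optimality we follow. \citet{D07} treats convex median curves with sign tests. Unlike these classes, the class of S-shaped functions is not convex. \citet{Feng} study least squares estimation over it and obtain the global rate $n^{-2/5}$.

The work closest to Section~\ref{sec:Sheared} is that of \citet{DKM}, who use a multiscale confidence region for Gaussian errors and derive shape-constrained bands from it. For functions in their region with the fewest inflection points, they obtain the rates $\rho_n^{2/5}$ and $\rho_n^{1/2}$ between inflection points, and a one-sided rate $\rho_n^{2/7}$ for the slope at an inflection point. The idea of bounding first the slope and then the function is in their Section~3.5. What is new in Section~\ref{sec:Sheared} is a distribution-free band with upper and lower bounds on its width which hold for arbitrary S-shaped curves, at and near the inflection point as well as away from it.

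\section{Construction of the bands}
\label{sec:Construction}

Let $\DD\subset\{1,\ldots,n\}$, and let $\BB$ consist of the intervals $B=[X_j,X_k]$ whose number $N(B)=k-j+1$ of design points lies in $\DD$. \citet{DL} propose to use all lengths, or, up to $\lceil n/2\rceil$, the \emph{triangular} lengths $1+j(j-1)/2$, the Fibonacci numbers or the powers of two. For a function or constant $g$, put
\[
 S_\ell(B,g):=\#\{i\colon X_i\in B,\ Y_i\le g(X_i)\},\quad
 S_u(B,g):=\#\{i\colon X_i\in B,\ Y_i\ge g(X_i)\}.
\]
Given $\kappa\in(0,1)$, let $c_\ell(m)$ and $c_u(m)$ be the smallest $\kappa$-quantiles of $\mathrm{Bin}(m,\gamma)$ and $\mathrm{Bin}(m,1-\gamma)$. We say that $g$ is \emph{accepted} if
\begin{equation}\label{eq:accept}
 S_\ell(B,g)\ge c_\ell(N(B))\quad\text{and}\quad S_u(B,g)\ge c_u(N(B))
 \quad\text{for all }B\in\BB,
\end{equation}
and we write $\EE$ for the event that $Q$ is accepted. Let $\pi(\kappa)$ be the probability of \eqref{eq:accept} when the two counts are replaced with $\sum_{i\colon X_i\in B}\xi_i$ and $\sum_{i\colon X_i\in B}(1-\xi_i)$, for independent Bernoulli variables $\xi_i$ with mean $\gamma$. The coupling in Lemma~1 of \citet{DL} gives $\Pr(\EE)\ge\pi(\kappa)$. We call $\kappa$ \emph{admissible} if $\pi(\kappa)\ge1-\alpha$. One admissible choice is the Bonferroni value $\alpha/(2\#\BB)$. The largest admissible $\kappa$, which they estimate by simulation, is called the \emph{exact} value.

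For $s\in\R$ and $B\in\BB$, consider the sheared responses $Y_i-sX_i$ with $X_i\in B$. Let $L_B(s)$ be the $c_\ell(N(B))$-th smallest and $U_B(s)$ the $c_u(N(B))$-th largest of them. If the rank is zero, these are $-\infty$ and $\infty$, respectively. The isotonic band is
\[
 L(x):=\sup_{B\in\BB\colon\max B\le x}L_B(0),\qquad
 U(x):=\inf_{B\in\BB\colon\min B\ge x}U_B(0).
\]

The sheared band rests on the following observation. If we know that $Q$ has slope at least $s$ on some interval, then $x\mapsto Q(x)-sx$ is isotonic there, and we may apply the isotonic band to the sheared data. For S-shaped curves, such knowledge can be obtained from the two sides of the interval. We write $g[x,x']:=(g(x')-g(x))/(x'-x)$.

\begin{Lemma}\label{lem:slopes}
If $g$ is S-shaped and $x_1<x_1'\le x_2<x_2'\le x_3<x_3'$, then
\[
 g[x_2,x_2']\ \ge\ \min\bigl(g[x_1,x_1'],\,g[x_3,x_3']\bigr).
\]
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slopes}]
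Let $\mu$ be an inflection point of $g$. If $x_2'\le\mu$, convexity gives $g[x_2,x_2']\ge g[x_1,x_1']$. If $x_2\ge\mu$, concavity gives $g[x_2,x_2']\ge g[x_3,x_3']$. Otherwise $g[x_2,x_2']$ is a convex combination of $g[x_2,\mu]$ and $g[\mu,x_2']$, to which these two cases apply.
\end{proof}

A pair of intervals $B,B'\in\BB$ is an \emph{$s$-rise} if $\max B<\min B'$ and $U_B(s)\le L_{B'}(s)$. A slope $s\ge0$ is \emph{certified} on $[y,y']$ if $s=0$, or if each of $(-\infty,y]$ and $[y',\infty)$ contains an $s$-rise. The sheared band is
\begin{align*}
 \hat L(x)&:=\sup\bigl\{L_B(s)+sx\colon B\in\BB,\ \max B\le x,\ s\text{ certified on }[\min B,x]\bigr\},\\
 \hat U(x)&:=\inf\bigl\{U_B(s)+sx\colon B\in\BB,\ \min B\ge x,\ s\text{ certified on }[x,\max B]\bigr\}.
\end{align*}
Taking $s=0$ shows that $L\le\hat L$ and $\hat U\le U$. The search over all slopes requires no correction of $\kappa$:

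\begin{Theorem}\label{thm:coverage}
Every accepted S-shaped function $g$ satisfies $\hat L\le g\le\hat U$. In particular, if $Q$ is S-shaped and $\kappa$ is admissible, then
\[
 \Pr(\hat L\le Q\le\hat U\text{ on }\XX)\ \ge\ 1-\alpha .
\]
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:coverage}]
Put $g_s(x):=g(x)-sx$. The counts in \eqref{eq:accept} do not change if both the data and $g$ are sheared. Hence, for all $s\in\R$ and $B\in\BB$,
\begin{equation}\label{eq:maxmin}
 L_B(s)\le\max_{X_i\in B}g_s(X_i)\quad\text{and}\quad U_B(s)\ge\min_{X_i\in B}g_s(X_i).
\end{equation}
An $s$-rise $(B,B')$ therefore contains points $X_i\in B$ and $X_j\in B'$ with $g[X_i,X_j]\ge s$. By Lemma~\ref{lem:slopes}, $g_s$ is isotonic on every interval on which $s$ is certified. So for the pairs $(B,s)$ in the definition of $\hat L(x)$, \eqref{eq:maxmin} yields $L_B(s)\le g_s(x)$. For those in the definition of $\hat U(x)$, it yields $U_B(s)\ge g_s(x)$.
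\end{proof}

The S-shaped hull of $(\hat L,\hat U)$ is again honest, and it lies within $(\tilde L,\tilde U)$ for every data set.

\paragraph{Computing $\hat L$ and $\hat U$.}
If $\max B<\min B'$, then $s\mapsto L_{B'}(s)-U_B(s)$ is either identically $-\infty$, or continuous and piecewise linear with negative slopes. In the second case its root is one of the pairwise slopes $(Y_j-Y_i)/(X_j-X_i)$. Let $s_j^-$ be the maximum of $0$ and all $s$ for which $(-\infty,X_j]$ contains an $s$-rise, and define $s_j^+$ in the same way for $[X_j,\infty)$. Then $s\ge0$ is certified on $[X_j,X_k]$ if and only if $s\le\min(s_j^-,s_k^+)$. Moreover,
\begin{equation}\label{eq:monotone}
 \begin{aligned}
 s&\mapsto L_B(s)+sx\ \text{ is non-decreasing if }x\ge\max B,\\
 s&\mapsto U_B(s)+sx\ \text{ is non-increasing if }x\le\min B.
 \end{aligned}
\end{equation}
Thus only the $2n$ slopes $s_j^\pm$ matter for the band at the design points.

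For one slope $s$, all values $L_B(s)$ and $U_B(s)$ are found in $O(n\,\#\DD\log n)$ steps, by sliding a window of each length and keeping its contents in a balanced search tree. Running minima and maxima then tell us which half-lines contain an $s$-rise. Each $s_j^\pm$ is found with $O(\log n)$ such passes, by bisection in the sorted list of pairwise slopes. Finally, for each of the $2n$ slopes $s$, the indices $j$ with $s\le\min(s_j^-,s_j^+)$ are consecutive, and one more pass gives the isotonic band of the sheared data on this range. So $\hat L$ and $\hat U$ are obtained at all design points in $O(n^2\,\#\DD\log^2n)$ steps.

\section{Asymptotics for the hull}
\label{sec:Hull}

Now $F$, $Q$, $\gamma$ and $\alpha\in(0,1)$ are fixed, while the design, $\DD$ and $\kappa$ depend on $n$. We mostly suppress this dependence. We study the bands at a point $x_o\in(0,1)$ under four assumptions.

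\textbf{(A)} $Q$ is S-shaped on $\XX=[0,1]$, and $X_i=(i-1/2)/n$. For every integer $1\le m\le n/2$, the set $\DD$ meets $[m/2,m]$.

\textbf{(B)} $\kappa$ is admissible, and $\kappa=n^{-a+o(1)}$ for some $a\in[1,\infty)$.

\textbf{(C)} For some $f\in(0,\infty)$,
\[
 \frac{F(Q(x)+h\,|\,x)-\gamma}{h}\ \to\ f\quad\text{as }(x,h)\to(x_o,0),\ h\ne0 .
\]

\textbf{(D)} $Q$ has a derivative $q_o>0$ at $x_o$. For some $\beta\in(1,\infty)$, the remainder $R(h):=Q(x_o+h)-Q(x_o)-q_oh$ satisfies $|R(h)|=|h|^{\beta+o(1)}$ as $h\to0$.

All four choices of $\DD$ above satisfy (A). The Bonferroni value has $a=2$ for all lengths, $a=3/2$ for triangular lengths, and $a=1$ in the other two cases. The exact value always has $a=1$, see Lemma~\ref{lem:kappa}. In (D), $\beta=2$ if $Q''(x_o)\ne0$, and $\beta=3$ at an inflection point with $Q'''(x_o)\ne0$.

Let $v:=\gamma(1-\gamma)$ and $z(m):=\sqrt{2vm\log n}$. For $t>0$ define
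\[
 W_n(t)\ :=\ \min_{m\in\DD}\Bigl(\frac{q_om}{2n}+\frac{t\,z(m)}{fm}\Bigr).
\]
Put $r_n:=\rho_n^{1/3}$ and $m_n:=nr_n$, so that $z(m_n)/m_n=\sqrt{2v}\,r_n$. By (A), $W_n(t)$ has the exact order $r_n$, and any minimizer $m$ has the exact order $m_n$. Also,
\begin{equation}\label{eq:Wcont}
 W_n(t)\ \le\ W_n(t')\ \le\ (t'/t)\,W_n(t)\quad\text{for }t\le t'.
\end{equation}

Outside $\EE$ the hull may be empty. We therefore say that a statement holds \emph{asymptotically on $\EE$} if the probability that $\EE$ occurs and the statement fails tends to zero.

\begin{Theorem}\label{thm:hull}
Assume (A--D), and let $\theta:=(\beta-1)/(3\beta)$. For every $\eps>0$, the following statements hold asymptotically on $\EE$.

\noindent(i) Both $U(x_o)-Q(x_o)$ and $Q(x_o)-L(x_o)$ lie between the two numbers $(1\pm\eps)\,W_n(\sqrt a)$.

\noindent(ii) Both $\tilde U(x_o)-Q(x_o)$ and $Q(x_o)-\tilde L(x_o)$ lie between the two numbers $(1\pm\eps)\,W_n(\sqrt a-\sqrt\theta)$.
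\end{Theorem}

For all lengths and for triangular lengths, the ratio of consecutive elements of $\DD$ tends to one. Minimizing over real $m$ then gives
\[
 W_n(t)\ =\ \bigl(\tfrac32+o(1)\bigr)\bigl(2vq_ot^2\rho_n/f^2\bigr)^{1/3},
\]
and the ratio of the two widths converges to \eqref{eq:factor}. This limit does not depend on $\alpha$, $\gamma$, $f$ or $q_o$. The proof shows that part~(ii) remains true if the hull is restricted to functions with the same inflection point as $Q$. Knowing $\mu$ therefore brings no further first-order gain.

The reason for the exponent $\theta$ is as follows. The band is determined by blocks of about $m_n$ observations, and $Q$ is affine up to an error $r_n$ on a window containing $n^{\theta+o(1)}$ such blocks. In some of them, $U$ comes unusually close to $Q$ by chance. The shape constraint carries the best of these bounds to $x_o$.

We need three lemmas. The first two are standard in the theory of scan statistics, where much finer results are available, see \citet{KW}. We prove the versions used here.

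\begin{Lemma}\label{lem:scan}
Fix $\eta,t>0$ and a sequence $\eps_n\to0$. Let $I$ be a set of at most $n$ consecutive integers, and let $\zeta_i$, $i\in I$, be independent Bernoulli variables with $|\operatorname{Var}(\zeta_i)-v|\le\eps_n$. Put $Z(J):=\sum_{i\in J}(\zeta_i-\Ex\zeta_i)$. Uniformly in these objects and in $m\ge n^\eta$:

\noindent(a) If $\#I=m$, then $\Pr(\pm Z(I)\ge t\,z(m))=n^{-t^2+o(1)}$ for either sign.

\noindent(b) The probability that $|Z(J)|\ge t\,z(\#J)$ for some interval $J\subset I$ with $m\le\#J\le2m$ is at most $(\#I/m)\,n^{-t^2+o(1)}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:scan}]
Along any sequence of such arrays with $\#I=m$, a Taylor expansion shows that for each $\lambda\in\R$,
\[
 (\log n)^{-1}\log\Ex\exp\bigl(\lambda\log(n)\,Z(I)/z(m)\bigr)\ \to\ \lambda^2/4 .
\]
By the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{DZ}, $Z(I)/z(m)$ satisfies a large deviation principle with speed $\log n$ and rate function $t\mapsto t^2$. This gives (a).

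For (b), we may assume that $\#I\ge m$. Cut $I$ into blocks of length $d:=\lfloor m/\log^2n\rfloor$. Each $J$ consists of a union $J_o$ of complete blocks and at most two intervals shorter than $d$. By the inequality of \citet{H}, $|Z|\le\sqrt m$ on all intervals shorter than $d$, except with probability at most $2n^2\exp(-2\log^2n)$. Outside this event, $|Z(J)|\ge t\,z(\#J)$ implies that $|Z(J_o)|\ge(t-o(1))\,z(\#J_o)$. There are $O((\#I/m)\log^4n)$ sets $J_o$, each of size at least $m/2$, and (a) applies to them.
\end{proof}

If $\kappa=n^{-a+o(1)}$ with $a>0$, part~(a) implies that uniformly in $n^\eta\le m\le n$,
\begin{equation}\label{eq:crit}
 c_\ell(m)=m\gamma-(\sqrt a+o(1))z(m),\quad
 c_u(m)=m(1-\gamma)-(\sqrt a+o(1))z(m).
\end{equation}

\begin{Lemma}\label{lem:kappa}
Assume (A), and let $\kappa=n^{-a+o(1)}$. Then $\pi(\kappa)\to0$ if $0<a<1$, and $\pi(\kappa)\to1$ if $a>1$. In particular, the exact value of $\kappa$ is $n^{-1+o(1)}$.
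\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kappa}]
If $a<1$, pick $m\in\DD$ of exact order $n^{(1-a)/2}$. There are $\lfloor n/m\rfloor$ disjoint intervals of this length. By \eqref{eq:crit} and Lemma~\ref{lem:scan}(a), their tests reject independently with probability $n^{-a+o(1)}$, so $\pi(\kappa)\to0$. If $a>1$, let $\eta:=\min(a-1,1)/2$. The intervals with $N(B)\le n^\eta$ contribute at most $2n^{1+\eta}\kappa\to0$ to $1-\pi(\kappa)$. For the others, use \eqref{eq:crit} and Lemma~\ref{lem:scan}(b) with $1<t<\sqrt a$ on $O(\log n)$ scales. The last assertion holds because $\pi$ is non-increasing.
\end{proof}

The third lemma says how close $U$ comes to $Q$ within a shrinking window.

\begin{Lemma}\label{lem:window}
Assume (A--D). Fix $\tau\in(0,1/3)$ and $\eps\in(0,1)$, and put $t:=\sqrt a-\sqrt{1/3-\tau}$. Let $x_n\to x_o$ be deterministic. Asymptotically on $\EE$:

\noindent(a) $U(x_n)-Q(x_n)\le(1+\eps)W_n(\sqrt a)$.

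\noindent(b) $U(x)-Q(x)\le(1+\eps)W_n(t)$ for some $x\in[x_o,x_o+n^{-\tau}]$.

\noindent(c) $U(x)-Q(x)\ge(1-\eps)W_n(t)$ for all $x\in[x_o-n^{-\tau},x_o+n^{-\tau}]$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:window}]
We may assume that $\eps$ is small. By definition, $U(x)\ge y$ if and only if $S_u(B,y)\ge c_u(N(B))$ for all $B\in\BB$ with $\min B\ge x$.

Since $Q$ is differentiable at $x_o$ and locally convex or concave on either side of it, $Q[x,x']\to q_o$ as $x,x'\to x_o$. Together with (C) this shows that
\begin{equation}\label{eq:prob}
 \Pr(Y_i\ge Q(x)+w)\ =\ 1-\gamma-f\bigl(w-q_o(X_i-x)\bigr)+o(r_n),
\end{equation}
uniformly if $x-x_o=o(1)$ and both $w$ and $X_i-x$ are $O(r_n)$. Hence, if $B\subset[x,x+O(r_n)]$ and $N(B)=m$,
\begin{equation}\label{eq:mean}
 \Ex S_u(B,Q(x)+w)\ \ge\ m(1-\gamma)-fm\Bigl(w-\frac{q_om}{2n}\Bigr)+o(mr_n),
\end{equation}
with equality if $\min B\le x+1/n$. If $m$ has the exact order $m_n$, the error term is $o(z(m))$. Throughout, $Z$ denotes the centered version of the count $S_u(B,Q(x)+w)$.

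For (a), let $m$ attain $W_n(\sqrt a)$, let $w:=(1+\eps)W_n(\sqrt a)$ and $x:=x_n$, and let $B$ span the first $m$ design points in $[x,1]$. The mean in \eqref{eq:mean} is at most $m(1-\gamma)-((1+\eps)\sqrt a-o(1))z(m)$. By \eqref{eq:crit}, the count is below $c_u(m)$ unless $Z\ge\eps\sqrt a\,z(m)/2$. The probability of this tends to zero.

For (b), let $m$ attain $W_n(t)$, and let $w:=(1+\eps)W_n(t)$. The window contains $n^{1/3-\tau+o(1)}$ disjoint intervals $B$ with $m$ design points. For each of them take $x:=\min B$. As before, $U(x)<Q(x)+w$ as soon as
\[
 Z\ \le\ -(\sqrt a-t-\eps t/2)\,z(m)\ =\ -\bigl(\sqrt{1/3-\tau}-\eps t/2\bigr)z(m).
\]
These events are independent. By Lemma~\ref{lem:scan}(a), each has probability at least $n^{-(1/3-\tau)+c}$ for some $c>0$. So with probability tending to one, one of them occurs.

For (c), let $\GG$ be an equispaced grid in the window which includes its endpoints and has mesh of order $r_n/\log n$. Then $\#\GG=n^{1/3-\tau+o(1)}$. Since $U$ is isotonic, $Q$ varies by $o(r_n)$ between grid points, and $\eps$ is arbitrary, it suffices to treat $x\in\GG$. Put $w:=(1-\eps)W_n(t)$ and $y_x:=Q(x)+w$. We have to show that
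\begin{equation}\label{eq:goal}
 S_u(B,y_x)\ \ge\ c_u(m),\qquad m:=N(B),
\end{equation}
for all $x\in\GG$ and all $B\in\BB$ with $\min B\ge x$. There is a constant $K_o$ such that $Q(x+K_or_n)\ge y_x$ for all $x\in\GG$ and large $n$. If $\min B\ge x+K_or_n$, then $S_u(B,y_x)\ge S_u(B,Q)$, so \eqref{eq:goal} holds on $\EE$. It remains to consider $\min B<x+K_or_n$. Let $\eta:=\tau/2$, and let $\nu\in(0,1)$ be a small constant, to be fixed in Cases~2 and~4.

\emph{Case 1: $m\le n^\eta$.} By \eqref{eq:prob}, the count is stochastically at least $\mathrm{Bin}(m,1-\gamma-Cr_n)$ for some constant $C$. The likelihood ratio of this law with respect to $\mathrm{Bin}(m,1-\gamma)$ is at most $(1+Cr_n/\gamma)^m\le2$ for large $n$. So \eqref{eq:goal} fails with probability at most $2\kappa$. The number of pairs $(x,B)$ is $O(\#\GG\,m_nn^\eta)=n^{1-\tau/2+o(1)}$, and $a\ge1$. The total failure probability thus tends to zero.

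\emph{Case 2: $n^\eta<m\le\nu m_n$.} Let $t_1:=\sqrt{1-\tau}<\sqrt a$. For each $x\in\GG$, apply Lemma~\ref{lem:scan}(b) on $O(\log n)$ scales to the $O(m_n)$ relevant indicators $1_{[Y_i\ge y_x]}$. This shows that $Z\ge-t_1z(m)$ for all pairs $(x,B)$, except with probability at most
\[
 \#\GG\,m_n\,n^{-\eta}\,n^{-(1-\tau)+o(1)}\ =\ n^{-\eta+o(1)}.
\]
By \eqref{eq:mean}, the count is then at least $m(1-\gamma)-2fmw-t_1z(m)$. Here $z(m)/m\ge\sqrt{2v/\nu}\,r_n$, so $2fmw\le(\sqrt a-t_1)z(m)/2$ if $\nu$ is small enough. Now \eqref{eq:goal} follows from \eqref{eq:crit}.

\emph{Case 3: $\nu m_n<m\le m_n/\nu$.} Let $t_2:=\sqrt{1/3-\tau}+\eps t/2$. By Lemma~\ref{lem:scan}(b), $Z\ge-t_2z(m)$ for all pairs, except with probability at most $\#\GG\,n^{-t_2^2+o(1)}\to0$. Since $m\in\DD$, the definition of $W_n(t)$ gives $fm(w-q_om/(2n))\le(1-\eps)t\,z(m)$. By \eqref{eq:mean}, the count is at least
\[
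 m(1-\gamma)-\bigl((1-\eps)t+t_2+o(1)\bigr)z(m)
 \ =\ m(1-\gamma)-\bigl(\sqrt a-\eps t/2+o(1)\bigr)z(m).
\]
This exceeds $c_u(m)$ for large $n$.

\emph{Case 4: $m>m_n/\nu$.} Choose $0<\delta_o<\min(x_o,1-x_o)$ such that the ratio in (C) is at least $f/2$ on $[x_o-\delta_o,x_o+\delta_o]$ for $0<|h|\le\delta_o$. Let $K$ be a large constant. If $x+Kr_n\le X_i\le x_o+\delta_o$, then $Q(X_i)-y_x\ge q_oKr_n/2$, whence
\[
 \Pr(Y_i\ge y_x)\ \ge\ 1-\gamma+fq_oKr_n/4 .
\]
The number of such points in $B$ is at least $\min(m,n\delta_o/2)-Km_n-1\ge\delta_om/4$, if $\nu$ is small enough in terms of $K$. Every other $X_i\in B$ satisfies $\Pr(Y_i\ge y_x)\ge1-\gamma-2fw$, either by \eqref{eq:prob} or because $Q(X_i)\ge y_x$. Choosing first $K$ and then $\nu$, we obtain $\Ex S_u(B,y_x)\ge m(1-\gamma)+2mr_n$. As $c_u(m)\le m(1-\gamma)$, Hoeffding's inequality bounds the probability that \eqref{eq:goal} fails by $\exp(-8mr_n^2)\le n^{-8}$. There are at most $n^3$ pairs $(x,B)$.
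\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:hull}]
The reflection $(x,y)\mapsto(1-x,-y)$ replaces $\gamma$ with $1-\gamma$, preserves $\EE$ and the assumptions, and exchanges lower and upper bounds. So we only treat $U$ and $\tilde U$. Part~(i) follows from Lemma~\ref{lem:window}(a), from Lemma~\ref{lem:window}(c) with $\tau$ close to $1/3$, and from \eqref{eq:Wcont}.

For the upper bound in part~(ii), fix $1/(3\beta)<\tau'<\tau<1/3$, and put $\delta:=n^{-\tau'}$. By (D), $R(h)=o(r_n)$ uniformly in $|h|\le2\delta$. Let $g$ be any S-shaped function with $L\le g\le U$. By Lemma~\ref{lem:window}(a) and its reflection, $|g-Q|=O(r_n)$ at the four points $x_o\pm\delta$ and $x_o\pm2\delta$, uniformly in $g$. Hence both $g[x_o-2\delta,x_o-\delta]$ and $g[x_o+\delta,x_o+2\delta]$ are at least $q_o-O(r_n/\delta)$. Let $x$ be the point from Lemma~\ref{lem:window}(b). Since $0\le x-x_o=o(\delta)$, Lemma~\ref{lem:slopes} gives
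\[
 g(x)-g(x_o)\ \ge\ \bigl(q_o-O(r_n/\delta)\bigr)(x-x_o)\ =\ Q(x)-Q(x_o)-o(r_n).
\]
As $g(x)\le U(x)$, it follows that
\[
 \tilde U(x_o)-Q(x_o)\ \le\ (1+\eps)\,W_n\bigl(\sqrt a-\sqrt{1/3-\tau}\bigr)+o(r_n).
\]
Here $1/3-\tau$ can be taken arbitrarily close to $\theta$, and $\eps$ is arbitrary. In view of \eqref{eq:Wcont}, this proves the upper bound.

For the lower bound, fix $0<\tau<\tau'<1/(3\beta)$, and put
\[
 \delta:=n^{-\tau},\qquad\delta':=n^{-\tau'},\qquad
 w:=(1-\eps)\,W_n\bigl(\sqrt a-\sqrt{1/3-\tau}\bigr).
\]
We construct an S-shaped $g$ such that $Q\le g\le Q+w$, $g(x_o)=Q(x_o)+w$, and $g=Q$ outside $(x_o-\delta,x_o+\delta)$. On $\EE$ we have $L\le Q\le U$, so Lemma~\ref{lem:window}(c) will show that $L\le g\le U$. Then $\tilde U(x_o)\ge Q(x_o)+w$, and the proof is finished by taking $\tau$ close to $1/(3\beta)$.

Let $I_-:=(x_o-\delta,x_o)$ and $I_+:=(x_o,x_o+\delta)$, and let $q$ be the right derivative of $Q$. For large $n$, either $\mu=x_o$ or $|\mu-x_o|>\delta$. Put
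\[
 q_-:=\sup_{I_-}q,\qquad q_+:=\inf_{I_+}q,\qquad
 M_-:=\int_{I_-}(q_--q),\qquad M_+:=\int_{I_+}(q-q_+).
\]
On $[0,\delta]$, the function $h\mapsto Q(x_o+h)-Q(x_o)-q_+h$ increases from $0$ to $M_+$, and it differs from $R$ by a linear function. Hence
\[
 M_+\ \ge\ \bigl|R(\delta')-(\delta'/\delta)R(\delta)\bigr|\ =\ n^{-\tau'-\tau(\beta-1)+o(1)},
\]
where we used (D) and $\tau'+\tau(\beta-1)<\tau'\beta$. Since $\tau'\beta<1/3$, we get $M_+/w\to\infty$. In the same way, $M_-/w\to\infty$. Let $g$ agree with $Q$ outside $(x_o-\delta,x_o+\delta)$ and have the derivative
\[
 q+\frac w{M_-}(q_--q)\ \text{ on }I_-,\qquad q-\frac w{M_+}(q-q_+)\ \text{ on }I_+ .
\]
Then $g-Q$ increases from $0$ to $w$ on $I_-$ and returns to $0$ on $I_+$. On each of $I_\pm$, the new derivative is monotone in the same direction as $q$. It lies in $[q,q_-]$ on $I_-$ and in $[q_+,q]$ on $I_+$. So it is nonnegative, and its monotonicity is preserved across $x_o\pm\delta$. If $\mu>x_o$, it is non-decreasing across $x_o$, because $q_-\le q_+$. If $\mu<x_o$, it is non-increasing across $x_o$, because $q$ was raised on the left and lowered on the right. If $\mu=x_o$, nothing is required there. Thus $g$ is S-shaped with inflection point $\mu$.
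\end{proof}

\section{Asymptotics for the sheared band}
\label{sec:Sheared}

The bounds in this section are non-asymptotic. We keep (A) and replace (C) with one of the following conditions. The first is the growth condition of \citet{DL}. It follows from (C) on a neighborhood of $x_o$.

\textbf{(E)} There are an interval $\XX_o\subset[0,1]$ and constants $D_1,D_2>0$ such that $(F(Q(x)+h\,|\,x)-\gamma)/h\ge D_1$ for $x\in\XX_o$ and $0<|h|\le D_2$.

\textbf{(F)} There is a constant $D_3$ such that $|F(Q(x)+h\,|\,x)-\gamma|\le D_3|h|$ for $x\in[0,1]$ and $h\in\R$.

The width is governed by the local distance of $Q$ from the affine functions. Fix $b\in(0,1/2)$, and define
\[
 \omega(x,\delta):=\min_{g\text{ affine}}\ \sup_{[x-\delta,x+\delta]}|Q-g|,\qquad
 \Omega(x,\rho):=\inf_{0<\delta\le b}\max\bigl(\omega(x,\delta),\sqrt{\rho/\delta}\bigr),
\]
the latter for $x\in[b,1-b]$ and $\rho>0$.

\begin{Theorem}\label{thm:sheared}
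Assume (A), and let $n\ge3$.

\noindent(i) Suppose that (E) holds and $\kappa\ge n^{-3}$. With probability at least $1-n^{-3}$,
\[
 \max\bigl(\hat U(x)-Q(x),\,Q(x)-\hat L(x)\bigr)\ \le\ 4\,\omega(x,\delta)+36D_1^{-1}\sqrt{\rho_n/\delta}
\]
simultaneously for all $x$ and all $\delta\ge144\rho_n/(D_1D_2)^2$ with $[x-\delta,x+\delta]\subset\XX_o$.

\noindent(ii) Suppose in addition that $\XX_o=[0,1]$. There are constants $C$ and $n_o$, depending only on $b,D_1,D_2$, such that on the same event, for $n\ge n_o$,
\[
 \int_b^{1-b}(\hat U-\hat L)^+(x)\,dx\ \le\ C\,\bigl(1+Q(1)-Q(0)\bigr)\,\rho_n^{2/5}.
\]

\noindent(iii) Suppose that (F) holds, and let $x\in[b,1-b]$. Let $[L_*,U_*]$ be any confidence interval for the value of the $\gamma$-quantile curve at $x$ which has coverage probability at least $1-\alpha$ whenever that curve is S-shaped. There is a constant $c>0$, depending only on $\alpha,\gamma,b,D_3$, such that
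\[
 \Pr\Bigl(U_*-L_*\ge c\,\min\bigl(1,\Omega(x,1/n)\bigr)\Bigr)\ \ge\ 1-3\alpha .
\]
\end{Theorem}

If $\omega(x,\delta)=O(\delta^\beta)$ at an interior point $x$ of $\XX_o$, part~(i) gives the width $O_p(\rho_n^{\beta/(2\beta+1)})$. Under the assumptions of Theorem~\ref{thm:hull} with $a<3$, the sheared band is therefore narrower than the hull by a power of $n$.

To compare parts~(i) and~(iii), let $\XX_o=[0,1]$ and $x\in[b,1-b]$, and suppose that $\Omega(x,\rho_n)<D_1D_2/12$. This is true for large $n$ at every continuity point of $Q$. On the event in part~(i),
\[
 \hat U(x)-\hat L(x)\ \le\ (8+72/D_1)\,\Omega(x,\rho_n)\ \le\ (8+72/D_1)\sqrt{\log n}\ \Omega(x,1/n).
\]
So up to a logarithmic factor, the simultaneous band is as narrow as any honest interval designed for this one point and this one distribution. We do not close the logarithmic gap.

The lower bound uses local perturbations of $Q$. They may have to move the inflection point.

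\begin{Lemma}\label{lem:perturb}
Let $Q$ be S-shaped on $[0,1]$, let $I:=[x-\delta,x+\delta]\subset[0,1]$, and suppose that $\omega(x,\delta)\ge2w>0$. Then there is an S-shaped function $g$ such that $g=Q$ outside $I$, $|g-Q|\le2w$, and $|g(x)-Q(x)|\ge w/4$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:perturb}]
It suffices to find two S-shaped functions which have the first two properties and differ at $x$ by at least $w/2$.

Suppose first that there is an S-shaped function $H$ with an inflection point outside the interior of $I$, such that $H=Q$ outside $I$ and $|H-Q|\le w$. On $I$, let $D$ be the chord of $H$ over $I$ minus $H$, and let $D:=0$ elsewhere. Then $H+\lambda D$ is S-shaped for $\lambda\in[0,1]$. The chord is affine, so $\sup|D|\ge\omega(x,\delta)-w\ge w$. The function $|D|$ is concave on $I$, so $|D(x)|\ge\sup|D|/2$. Hence $H$ and $H+wD/\sup|D|$ are two functions as required.

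If $\mu$ is not in the interior of $I$, this applies with $H=Q$. By reflection, the remaining case is $x\le\mu<x+\delta$. Write $I=[y,y']$. Let $T$ be the right tangent of $Q$ at $y$, and let $T'$ be its left tangent at $y'$. Then $Q-T$ is nonnegative and non-decreasing on $[y,\mu]$, while $T'-Q$ is nonnegative and non-increasing on $[\mu,y']$. So both are bounded by $\Gamma:=T'(\mu)-T(\mu)$. Let $G$ and $H$ be equal to $Q$ outside $I$ and to $T'$ on $(\mu,y']$, and put
\[
 G(u):=T(u),\qquad H(u):=T(u)+\Gamma\,\frac{u-y}{\mu-y}\qquad\text{for }u\in[y,\mu].
\]
Both functions are S-shaped with inflection point $\mu$, both are within $\Gamma$ of $Q$, and $H(x)-G(x)\ge\Gamma/2$.

If $\Gamma\ge w$, take $Q+(w/\Gamma)(G-Q)$ and $Q+(w/\Gamma)(H-Q)$. These are S-shaped, being convex combinations of S-shaped functions with a common inflection point. If $\Gamma<w$, note that on $I$ the function $H$ is continuous and consists of two affine pieces. So it is convex or concave on $I$, and accordingly $y'$ or $y$ is an inflection point of $H$. The first part of the proof now applies to $H$.
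\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sheared}]
Hoeffding's inequality and $\kappa\ge n^{-3}$ give $c_\ell(m)\ge m\gamma-\sqrt{1.5\,m\log n}$, and the same bound for $c_u(m)$ with $1-\gamma$ in place of $\gamma$. Put $e_m:=3D_1^{-1}\sqrt{\log(n)/m}$. Consider $B\in\BB$ with $B\subset\XX_o$, $N(B)=m$ and $e_m\le D_2$. By (E),
\[
 \Ex S_\ell(B,Q-e_m)\le m\gamma-3\sqrt{m\log n},\quad
 \Ex S_u(B,Q+e_m)\le m(1-\gamma)-3\sqrt{m\log n}.
\]
Since $2(3-\sqrt{1.5})^2>6$, each of the inequalities
\begin{equation}\label{eq:power}
 S_\ell(B,Q-e_m)<c_\ell(m),\qquad S_u(B,Q+e_m)<c_u(m)
\end{equation}
fails with probability at most $n^{-6}$. There are at most $n(n+1)\le n^3$ of them. We work on the event that they all hold.

For part~(i), fix $x$ and $\delta$, and divide $[x-\delta,x+\delta]$ into consecutive closed intervals $J_1,\ldots,J_8$ of length $\delta/4$. Condition (E) forces $D_1D_2\le1$, so $n\delta\ge4$. Each $J_k$ thus contains at least $\lfloor n\delta/4\rfloor\ge n\delta/8$ design points. By (A), it contains some $B_k\in\BB$ with $N(B_k)\ge n\delta/16$, and then
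\[
 e_{N(B_k)}\ \le\ e:=12D_1^{-1}\sqrt{\rho_n/\delta}\ \le\ D_2 .
\]
Let $g$ be an affine function attaining $\omega(x,\delta)$, with slope $s_o$. Put $\Delta:=\omega(x,\delta)+e$ and $s:=s_o-8\Delta/\delta$. By \eqref{eq:power}, $S_\ell(B_k,g-\Delta)<c_\ell(N(B_k))$ and $S_u(B_k,g+\Delta)<c_u(N(B_k))$. With $g_s(u):=g(u)-su$, this implies that
\[
 L_{B_k}(s)\ \ge\ \min_{J_k}g_s-\Delta,\qquad U_{B_k}(s)\ \le\ \max_{J_k}g_s+\Delta .
\]
The function $g_s$ increases by $2\Delta$ across each $J_k$. Hence $(B_1,B_3)$ and $(B_6,B_8)$ are $s$-rises. If $s\ge0$, then $s$ is certified on $J_4\cup J_5$, and therefore
\[
 \hat L(x)\ \ge\ L_{B_4}(s)+sx\ \ge\ g(x)-3\Delta,\qquad
 \hat U(x)\ \le\ U_{B_5}(s)+sx\ \le\ g(x)+3\Delta .
\]
If $s<0$, the same inequalities hold by \eqref{eq:monotone}, because the slope $0$ is certified. Since $|g(x)-Q(x)|\le\omega(x,\delta)$, part~(i) follows.

For part~(ii), take $\mu\in[0,1]$ and put $V:=Q(1)-Q(0)$. For $d\in\{1/2,1/4,\ldots\}$, let
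\[
 A_d:=\{x\in[b,1-b]\colon d<|x-\mu|\le2d\},\qquad\delta:=d^{4/5}\rho_n^{1/5}.
\]
If $d\ge C'\rho_n$ with $C'=C'(D_1,D_2)$ large enough, and if $n\ge n_o$, then $\delta\le\min(d/2,b)$, and $\delta$ is allowed in part~(i). At distance at least $d/2$ from $\mu$, the derivative $q$ of $Q$ lies in $[0,2V/d]$, and it is monotone on either side of $\mu$. For almost all $x\in A_d$ we thus have $\omega(x,\delta)\le\delta\,|q(x+\delta)-q(x-\delta)|$. On each of the at most two components of $A_d$, the integral of $|q(x+\delta)-q(x-\delta)|$ telescopes and is at most $2\delta\cdot2V/d$. Hence
\[
 \int_{A_d}\bigl(\omega(x,\delta)+\sqrt{\rho_n/\delta}\bigr)\,dx
 \ \le\ \frac{8V\delta^2}d+2d\sqrt{\rho_n/\delta}\ =\ (8V+2)\,d^{3/5}\rho_n^{2/5}.
\]
These bounds are summable over $d$. The remaining points satisfy $|x-\mu|\le2C'\rho_n$. For them we use part~(i) with $\delta=b$ and $\omega(x,b)\le V$, and they contribute $O((1+V)\rho_n)$.

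For part~(iii), put $\bar w:=\min(1,\Omega(x,1/n))$, $\delta:=4/(n\bar w^2)$ and $w:=c_o\bar w$, where $c_o\le1/2$ is a small positive constant. Suppose that $\delta\le b$. Since $(n\delta)^{-1/2}=\bar w/2<\Omega(x,1/n)$, we must have $\omega(x,\delta)\ge\bar w\ge2w$. Let $g$ be the function from Lemma~\ref{lem:perturb}. It differs from $Q$ at no more than $2n\delta+1\le9/\bar w^2$ design points. If instead $\delta>b$, then $n\bar w^2<4/b$, and we let $g:=Q+w$. In both cases $g$ is S-shaped, and
\[
 |g(x)-Q(x)|\ge w/4,\qquad|g-Q|\le2c_o,\qquad\sum_{i=1}^n(g-Q)^2(X_i)\le36c_o^2/b .
\]

Let $p(u):=F(g(u)\,|\,u)$. By (F), $|p-\gamma|\le D_3|g-Q|$, so $0<p<1$ if $c_o$ is small. Reweight the law $F(\cdot\,|\,u)$ by the factor $\gamma/p(u)$ on $(-\infty,g(u)]$ and by $(1-\gamma)/(1-p(u))$ on $(g(u),\infty)$. The new law has the $\gamma$-quantile $g(u)$. The Kullback--Leibler divergence of the old law from the new one is
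\[
 p\log\frac p\gamma+(1-p)\log\frac{1-p}{1-\gamma}\ \le\ \frac{(p-\gamma)^2}v,\qquad p=p(u).
\]
For the whole sample, the divergence is thus at most $36D_3^2c_o^2/(bv)$. By Pinsker's inequality, the total variation distance is at most $\alpha$ if $c_o$ is small enough. Under the original law, $[L_*,U_*]$ then contains $g(x)$ with probability at least $1-2\alpha$, and it contains $Q(x)$ with probability at least $1-\alpha$. This proves part~(iii) with $c=c_o/4$.
\end{proof}

\section{Numerical examples}
\label{sec:Examples}

Let $Q$ be a logistic curve with inflection point $1/2$. Suppose that the errors $Y_i-Q(X_i)$ have a common bounded and continuous density, with $\gamma$-quantile $0$ and a positive value there. Then (C--F) hold, with $\beta=2$ for $x_o\ne1/2$ and $\beta=3$ for $x_o=1/2$. Table~\ref{tab:factors} lists the limits \eqref{eq:factor}. They are evaluations of the formula, not simulation results. Since they arise on the scale of $\log n$, they need not be accurate for moderate $n$.

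\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Choice of $\kappa$ and $\DD$ & $a$ & $\beta=2$ & $\beta=3$\\
\hline
Bonferroni, all lengths & $2$ & $0.797$ & $0.763$\\
Bonferroni, triangular lengths & $3/2$ & $0.763$ & $0.723$\\
Exact, all or triangular lengths & $1$ & $0.705$ & $0.654$\\
\hline
\end{tabular}
\caption{Limiting ratio of the width of the S-shaped hull to that of the isotonic band.}
\label{tab:factors}
\end{table}

With exact critical values, taking the hull is asymptotically worth as much as multiplying the sample size by $(1-\sqrt\theta)^{-2}$. This is about $2.86$ away from the inflection point and about $3.58$ at it. The width of the sheared band, relative to that of the hull, is $O_p(\rho_n^{1/15})$ and $O_p(\rho_n^{2/21})$ on $\EE$, respectively.

\end{document}
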